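# Unbiased Gradient Normalization with Bounded Steps: Limits of Independent Sampling and the Optimal Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing a stochastic gradient bounds the step but biases its direction. Yang et al. (2025) restore the direction by normalizing with an independent sample, assuming that the relative noise is almost surely at most some $\tau<1$. In this work, we determine when a normalized step can be both bounded and unbiased, and at what cost. We first show that, with a fixed batch size, every estimator with the correct expected direction is an average of independently normalized gradients. It can be bounded if and only if $\tau<1$, however small the variance. We then show that a random batch size removes this threshold. For relative noise bounded by $\tau$ and with variance $\sigma^2$, we construct an estimator whose mean is exactly $\nabla F/\|\nabla F\|$ and whose norm is at most $1+\eta$. It uses $\mathcal O(1+\tau+\sigma^2/\eta)$ samples in expectation, in every dimension and without knowing the scale of the gradient. We prove a matching lower bound in all three parameters. In particular, an almost-sure noise bound is necessary.

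## 1 Introduction

In generalized-smooth optimization the curvature may grow with the gradient norm (Zhang et al., 2020; Chen et al., 2023). Normalization handles this by keeping every step bounded. For a stochastic gradient $g$, however, the mean of $g/\|g\|$ need not be parallel to the true gradient $\nabla F$.

Yang et al. (2025) propose dividing $g$ by a power of $\|g'\|$, where $g'$ is an independent sample. The mean of $g/\|g'\|$ is a positive multiple of $\nabla F$. To control the ratio, they regularize the denominator and assume
$$\|g-\nabla F\|\le \tau_1\|\nabla F\|+\tau_2\quad\text{almost surely, with }\tau_1<1 .$$

Several features of this solution might be artifacts of the design. The noise must be bounded almost surely. The constant $\tau_1$ must be below one, which mini-batching cannot arrange, since averaging does not improve an almost-sure bound. The mean also carries an unknown scaling factor. We therefore study two questions.

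- *Q1: With a fixed batch size, is independent sampling the only way to obtain the correct expected direction, and does a bounded step require $\tau_1<1$?*
- *Q2: Can a bounded estimator have mean exactly $\nabla F/\|\nabla F\|$? If so, under what noise and with how many samples?*

### 1.1 Our Contributions

We answer Q1 affirmatively. After symmetrization, every $k$-sample estimator with the correct expected direction is a leave-one-out independent normalization (Theorem 1). For $\tau_1<1$, the best ratio of the largest step to the mean step is $\Theta\big(1+\frac{\tau_1}{k(1-\tau_1)}\big)$. For $\tau_1\ge1$, no such estimator is bounded (Theorem 2). Consequently, every bounded fixed-batch rule fails on some linear problem over a ball (Corollary 1).

Our main result answers Q2. The optimal expected batch size for an exactly unbiased normalized gradient of norm at most $1+\eta$ is
$$\Theta\big(1+\tau+\sigma^2/\eta\big),$$
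where $\tau$ and $\sigma^2$ bound the size and the variance of the relative noise (Theorems 3 and 4). The constants are absolute. The lower bound holds even if only the direction of the mean must be correct.

Finally, SGD with this estimator converges for every $\tau_1$, with an expected batch size independent of the target accuracy. This covers generalized-smooth nonconvex problems, and constrained convex problems with arbitrary growth (Theorem 5).

## 2 Related Work

**Independent Sampling.** Besides Yang et al. (2025), two-sample clipping is used by Vankov et al. (2024) for variational inequalities and by Gaash et al. (2025) for convex $(L_0,L_1)$-smooth problems. These works analyze particular estimators. We know of no earlier characterization or lower bound covering all of them.

**Bias of Normalization and Clipping.** Koloskova et al. (2023) quantify the error floor of clipped SGD. Faw et al. (2023) and Crawshaw and Liu (2025) give negative results for normalized and adaptive methods under strong multiplicative noise. Without constraints, the bias can be tolerated once momentum or mini-batching makes it small (Jin et al., 2021; Lobanov and Koloskova, 2026), and this gives optimal rates (Liang and Luo, 2026). Those methods do not remove the bias.

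**Unbiased Estimation and Bernoulli Factories.** Randomized telescoping sums give unbiased estimators of smooth functions of a mean (McLeish, 2011; Rhee and Glynn, 2015; Chopin et al., 2024), but these are generally unbounded. Range constraints are studied by Jacob and Thiery (2015) and in the theory of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). The closest construction to ours is that of Koskela et al. (2025). They obtain a bounded debiased estimator of a smooth function of a coin's bias, with a sample size independent of the tosses. Our inputs are vectors of unknown scale and arbitrary dimension, and our target is singular at a point that the sample mean can reach.

| Estimator | Mean | Bounded for | Samples |
|---|---|---|---|
| Normalized mini-batch | biased in direction | all $\tau$ | $k$ |
| Yang et al. (2025) | correct direction | $\tau<1$ | $2$ |
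| Any fixed-batch estimator (Theorem 2) | correct direction | only $\tau<1$ | $k$ |
| Theorems 3 and 4 | exact | all $\tau<\infty$ | $\Theta(1+\tau+\sigma^2/\eta)$ expected |

*Table 1: Normalized gradient estimators under relative noise.*

## 3 Notations

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $e_1,e_2$ are coordinate vectors, and $\delta_v$ is the point mass at $v$. Stochastic gradients $g_1,g_2,\dots$ at a fixed point are i.i.d. with law $P$ and mean $m=\nabla F(w)$. We write $\bar g_n$ for the mean of the first $n$ samples, and a subscript $-i$ means that sample $i$ is omitted. The $r$-th derivative of $\psi$, as a multilinear map, is $\nabla^r\psi$. Projection onto a set $\mathcal W$ is $\Pi_{\mathcal W}$. We set $0/\|0\|=0$.

## 4 Unbiased Gradient Normalization

**Assumption 1 (Relative noise).** Let $0<\sigma\le\tau\le\infty$ with $\sigma<\infty$. The law $P$ belongs to the class $\mathcal P(\sigma,\tau)$ of laws on $\mathbf R^d$ with mean $m\neq0$ such that
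$$\|g-m\|\le\tau\|m\|\ \text{ a.s.},\qquad \mathbb E\|g-m\|^2\le\sigma^2\|m\|^2 .$$

The case $\sigma=\tau$ is the assumption of Yang et al. (2025) with $\tau_2=0$. Section 7 reduces general affine noise to Assumption 1.

An *estimator* reads samples sequentially, may use an independent random seed, stops almost surely after $N\ge1$ samples, and returns $\Phi\in\mathbf R^d$. It may depend on $\sigma$ and $\tau$, but not on $P$. Its *cost* is $\sup_P\mathbb E_PN$. It is a *$k$-sample estimator* if $N\le k$ always. Define
$$M=\sup_P\operatorname*{ess\,sup}\|\Phi\|,\qquad \lambda=\inf_P\|\mathbb E_P\Phi\|,\qquad \kappa=M/\lambda .$$

The estimator is *bounded* if $M<\infty$. It is *aligned* if $\mathbb E_P\Phi$ is a positive multiple of $m$ for every $P$ in the class, and *exact* if $\mathbb E_P\Phi=m/\|m\|$. We call $\kappa\ge1$ the *overshoot*, since it compares the largest step with the guaranteed mean step. For an exact estimator, $\kappa=M$.

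## 5 Independent Sampling with a Fixed Batch Size

Averaging a $k$-sample estimator over its seed and over permutations of the samples preserves its mean and does not increase $M$. We may therefore regard it as a symmetric function of $(g_1,\dots,g_k)$.

If $\Phi=\frac1k\sum_i a(g_{-i})g_i$ for an integrable scalar function $a$, independence gives $\mathbb E\Phi=\mathbb E[a]\,m$. The following converse is proved in Appendix A.

**Theorem 1 (Necessity of independent sampling).** *Let $\Phi:(\mathbf R^d)^k\to\mathbf R^d$ be symmetric, and suppose that $\mathbb E_P\Phi\in\mathbf Rm$ for every finitely supported $P\in\mathcal P(\sigma,\tau)$. Fix $m_0\ne0$ and let $B=\{g:\|g-m_0\|<\tau\|m_0\|\}$. Then there is a symmetric function $a:B^{k-1}\to\mathbf R$ such that*
$$\Phi(g_1,\dots,g_k)=\frac1k\sum_{i=1}^k a(g_{-i})\,g_i\qquad\text{on }B^k. \tag{1}$$

Thus the weight of a sample cannot depend on that sample. In particular, a large sample cannot be damped when all the others are small. This leads to a sharp threshold, proved in Appendix B.

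**Theorem 2 (Optimal overshoot with $k$ samples).** *Let $k\ge2$.*

- *If $\tau\ge1$, no bounded $k$-sample estimator is aligned.*
- *If $\tau<1$, the infimal overshoot $\kappa_k$ of aligned $k$-sample estimators satisfies*
$$\max\Big\{1,\frac{\tau}{k(1-\tau)}\Big\}\le\kappa_k\le1+\frac{13\tau^2}{k(1-\tau)} .$$
*The upper bound holds for $\Phi=\frac1k\sum_i g_i/\|\bar g_{-i}\|$.*

The theorem holds for every $\sigma>0$. So both the condition $\tau_1<1$ and a factor $1/(1-\tau_1)$ are unavoidable for two-sample estimators of the kind used by Yang et al. (2025). With constraints, the remaining bias changes the point to which the algorithm converges.

**Corollary 1 (Failure of fixed batches).** *Let $\tau\ge1$, and let $\Phi$ be a bounded $k$-sample estimator with $\mathbb E_{\delta_{e_1}}\Phi\ne0$. There is a finitely supported $P\in\mathcal P(\sigma,\tau)$ with the following property. For the losses $f_\xi(w)=\langle\xi,w\rangle$, $\xi\sim P$, on the unit ball $\mathcal W$, the iteration*
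$$w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma_t\Phi_t)$$
*converges almost surely to a point that is not the minimizer. This holds for all deterministic $\gamma_t>0$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.*

## 6 Exact Normalization with a Random Batch Size

### 6.1 Randomized Debiasing and Its Limitations

The standard way to remove bias is to write $m/\|m\|$ as a telescoping sum over batch sizes, draw one term, and divide it by its probability. Two difficulties arise here.

- *Singularity at an unknown scale.* When $\tau\ge1$, a batch of any size can have mean arbitrarily close to zero. Smoothing $x/\|x\|$ near zero changes the target unless the scale of $m$ is known.
- *Atypical batches.* The output must be bounded on every batch, whereas $\sigma^2$ controls only typical batches. Using $\tau$ to control the others would lead to a cost of order $\tau^2$.

### 6.2 The Exactly Normalized Estimator

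Fix a smooth function $\chi:[0,\infty)\to[0,1]$ supported in $[1/2,2]$ with $\sum_{j\in\mathbf Z}\chi(2^{-j}r)=1$ for all $r>0$. Fix a smooth function $\rho:\mathbf R\to[0,1]$ supported in $[-2,2]$ and equal to one on $[-1,1]$. For $(x,y)\in\mathbf R^d\times\mathbf R$, let
$$\psi(x,y)=\chi(\|x\|)\,\rho(y)\,\frac{x}{\|x\|}.$$
This has the form $x\,h(\|x\|^2)\rho(y)$ with $h$ smooth and compactly supported. Hence its derivatives of orders two to four have operator norm at most a constant $C_0$ independent of $d$.

Let $\tau<\infty$, and let $K\ge64(1+\tau+\sigma^2)$ be an integer.

**Step 1: Represent each sample at all scales.** For $j\in\mathbf Z$, define $X_j(g)=(x_j(g),y_j(g))$ by
$$x_j(g)=2^{-j}g\,\mathbf 1\{\|g\|\le K2^j\},\qquad y_j(g)=\min\big\{\|2^{-j}g\|^2/K,\;K\big\}.$$
For a probability measure $Q$, write $X_j(Q)=\int X_j\,dQ$, and likewise $x_j(Q)$ and $y_j(Q)$. Set
$$\Psi(Q)=\sum_{j\in\mathbf Z}\psi(X_j(Q)).$$

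**Step 2: Debias with a randomized jackknife.** For $Y_1,\dots,Y_n\in\mathbf R^{d+1}$ with mean $\bar Y$, let
$$u(Y_1,\dots,Y_n)=\psi(\bar Y)-\frac1{2n(n-1)}\sum_{i=1}^n\nabla^2\psi(\bar Y)[Y_i-\bar Y,Y_i-\bar Y].$$
Define
$$U_n=\sum_{j\in\mathbf Z}u\big(X_j(g_1),\dots,X_j(g_n)\big),\qquad J_n=U_n-\frac1n\sum_{i=1}^nU_{n-1}(g_{-i}).$$
Put $n_0=12K$. Independently of the samples, draw $\nu>n_0$ with probabilities
$$\pi_n=\frac{2n_0(n_0-1)}{n(n-1)(n-2)}.$$
Then $\mathbb P(\nu>n)=\frac{n_0(n_0-1)}{n(n-1)}$ for $n\ge n_0$, so $\mathbb E\nu=2n_0$. From $\nu$ samples, compute
$$H=U_{n_0}+\frac{J_\nu}{\pi_\nu},\qquad \Phi_0=\frac{\bar g_{n_0}}{\|\bar g_{n_0}\|},\qquad \Gamma=H-\Phi_0 .$$
Here $\Phi_0$ is the ordinary normalized mini-batch gradient, and $\Gamma$ is a correction for its bias.

**Step 3: Apply the correction rarely.** Let $\eta\in(0,1]$, and let $C_1$ be the constant of Lemma 2 below. A *trial* draws a fresh copy of $\Gamma$ and accepts it with probability $\|\Gamma\|/C_1$. It is therefore a coin with bias $p=\mathbb E\|\Gamma\|/C_1$. We use the following result.

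> **Linear Bernoulli factory (Huber, 2016).** For $C>1$ and $\theta\in(0,1)$, there is an algorithm that turns a coin of unknown bias $p\le(1-\theta)/C$ into one toss of a coin of bias $Cp$. It uses at most $9.5\,C/\theta$ tosses in expectation.

The *exactly normalized estimator* $\Phi$ is defined as follows.

1. With probability $1/(1+\eta)$, return $(1+\eta)\Phi_0$.
2. Otherwise, use trials and the factory with $\theta=1/2$ to toss a coin of bias $C_1p/\eta$.
3. On tails, return $0$. On heads, run fresh trials until one is accepted, and return $(1+\eta)\Gamma/\|\Gamma\|$ for that trial.

### 6.3 Sample Complexity of Exact Normalization

Call a scale $j$ *active* for $Q$ if $\frac14\le\|x_j(Q)\|\le3$ and $y_j(Q)\le3$. If $j$ is not active, then $\psi$ and all its derivatives vanish within distance $\frac14$ of $X_j(Q)$. The next two lemmas are proved in Appendices C and D.

**Lemma 1.** *Every probability measure $Q$ has at most $48$ active scales. Suppose that $Q$ has mean $q\ne0$ and is supported in $\{\|g\|\le K\|q\|/6\}$. Then every active scale satisfies $2^j\ge\|q\|/6$. If also $\int\|g\|^2dQ\le K\|q\|^2/4$, then $\Psi(Q)=q/\|q\|$.*

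**Lemma 2.** *There is an absolute constant $C_1>1$ such that, for every $P\in\mathcal P(\sigma,\tau)$,*
$$\mathbb EH=\frac m{\|m\|},\qquad\|\Gamma\|\le C_1,\qquad\mathbb E\|\Gamma\|\le\frac{C_1\sigma^2}{K}.$$

We can now state the main results. They are proved in Appendices E and F.

**Theorem 3 (Exact normalization).** *Let $\tau<\infty$ and $\eta\in(0,1]$. With $K=\lceil64(1+\tau+\sigma^2)+2C_1\sigma^2/\eta\rceil$, the estimator above satisfies, for every $P\in\mathcal P(\sigma,\tau)$,*
$$\mathbb E\Phi=\frac m{\|m\|},\qquad\|\Phi\|\le1+\eta,\qquad\mathbb EN\le C\Big(1+\tau+\frac{\sigma^2}\eta\Big),$$
*where $C$ is an absolute constant.*

**Theorem 4 (Matching lower bound).** *Every aligned estimator with finite overshoot $\kappa$ has cost at least*
$$\max\Big\{1,\ \frac{\tau}{2\kappa},\ \frac{\sigma^2}{2(\kappa^2-1)}\Big\}.$$
*In particular, if $\kappa\le1+\eta$ with $\eta\in(0,1]$, the cost is at least $\max\{1,\tau/4,\sigma^2/(6\eta)\}$.*

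**Remark 1 (The almost-sure bound is necessary).** Taking $\tau=\infty$ shows that a variance bound alone admits no aligned estimator with finite overshoot and finite cost. The same holds under the sub-Gaussian condition $\mathbb E\exp\big(\|g-m\|^2/(\sigma^2\|m\|^2)\big)\le e$, because the contaminated laws in Appendix F satisfy it for small $t$.

**Remark 2 (Batch size chosen in advance).** By Lemma 2, $H$ is already exact and bounded by an absolute constant. So if constant overshoot suffices, a single batch whose size is independent of the data attains the optimal cost $\Theta(1+\tau+\sigma^2)$.

#### 6.3.1 Proof outline and novelty

The new ingredient is the functional $\Psi$. It extends $P\mapsto m/\|m\|$ from the noise class to all probability measures, including the empirical measure of every batch. The coordinate $y_j$ switches off any scale at which the batch has too many truncated samples or too large a second moment. On the noise class, this leaves only scales at which truncation does nothing, so $\Psi$ is exact. On an arbitrary batch, it leaves at most $48$ scales, each with empirical variance $\mathcal O(K)$.

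The Hessian term in $u$ then cancels the $n^{-2}$ term of the jackknife increment. This gives $\|J_n\|=\mathcal O(K^2/n^3)$ on every batch, which is the order of $\pi_n$. Hence $H$ is bounded. Finally, $\Gamma$ is small on average, so Step 3 can spend $\mathcal O(1/\eta)$ trials on an event of probability at most $\eta$.

The other ingredients are borrowed. The leave-one-out difference is the classical jackknife, and drawing a single increment follows Rhee and Glynn (2015). The Hessian term is the analogue of the Lorentz correction that Holtz et al. (2011) use for coins. The variance term in Theorem 4 is a sequential Cramér–Rao argument, as used for Bernoulli factories by Mendo (2019).

## 7 Convergence of Exactly Normalized SGD

Let $F(w)=\mathbb E f_\xi(w)$ be differentiable.

**Assumption 2 (Affine noise).** For every $w$, the stochastic gradient $g=\nabla f_\xi(w)$ has mean $m=\nabla F(w)$ and satisfies
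$$\|g-m\|\le\tau_1\|m\|+\tau_2\ \text{ a.s.},\qquad\mathbb E\|g-m\|^2\le\sigma_1^2\|m\|^2+\sigma_2^2 .$$

There is no restriction on $\tau_1$. The first condition implies the second with $\sigma_i^2=2\tau_i^2$.

Fix $\delta>0$. The vector $(g,\delta)\in\mathbf R^{d+1}$ has relative noise at most $\tau_1+\tau_2/\delta$ and relative variance at most $\sigma_1^2+\sigma_2^2/\delta^2$. Apply Theorem 3 to it at $w_t$ with $\eta=1$, and keep the first $d$ coordinates. This gives $\Phi_t$ with
$$\mathbb E[\Phi_t\mid w_0,\dots,w_t]=\frac{\nabla F(w_t)}{\sqrt{\|\nabla F(w_t)\|^2+\delta^2}},\qquad\|\Phi_t\|\le2 . \tag{2}$$
Its expected batch size is
$$\mathcal O\big(1+\tau_1+\sigma_1^2+\tau_2/\delta+\sigma_2^2/\delta^2\big).$$
We call the iteration $w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma\Phi_t)$, started from $w_0\in\mathcal W$, *exactly normalized SGD* (EN-SGD). See Appendix G for the proof of the following result.

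**Theorem 5 (Convergence of EN-SGD).** *Let Assumption 2 hold.*

*(a) Let $\mathcal W=\mathbf R^d$, $\Delta=F(w_0)-\inf F<\infty$, and $\ell(G)=L_0+L_1G^\alpha$ with $L_0,L_1>0$ and $\alpha\in[0,1]$. Suppose that $F$ satisfies the generalized-smooth descent inequality*
$$F(w+z)\le F(w)+\langle\nabla F(w),z\rangle+\tfrac12\ell(\|\nabla F(w)\|)\|z\|^2 .$$
*With $\gamma=\epsilon^2/\big(4\ell(\epsilon)\sqrt{\epsilon^2+\delta^2}\big)$, the first time $T_\epsilon$ at which $\|\nabla F(w_t)\|\le\epsilon$ satisfies*
$$\mathbb ET_\epsilon\le8\Delta\,\ell(\epsilon)\,(\epsilon^2+\delta^2)/\epsilon^4 .$$

*(b) Let $F$ be convex on $\mathbf R^d$, let $\mathcal W$ be compact and convex with diameter $D$, and let $w^*$ minimize $F$ on $\mathcal W$. Take $\gamma=D/(2\sqrt T)$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$,*
$$\min_{t<T}F(w_t)\le\max_{\|z\|\le r}F(w^*+z)+\delta r,\qquad r=\frac{D\big(2+\sqrt{8\log(1/\zeta)}\big)}{\sqrt T}.$$

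**Remark 3.** For $\delta=\tau_2>0$, the expected batch size is $\mathcal O(1+\tau_1^2)$. Part (a) then gives the $\mathcal O(\epsilon^{-4})$ complexity of Yang et al. (2025) for every $\tau_1$. Biased methods also attain this order, so (a) shows only that exactness does not worsen it. In (b), no smoothness is assumed, and $F$ enters the bound only through its values near $w^*$. By Corollary 1, a bounded fixed-batch rule can converge to the wrong point in this setting even when $F$ is linear.

## 8 Conclusion

With a fixed batch size, independent sampling is the only way to preserve the expected gradient direction, and its steps can be bounded exactly when $\tau<1$. With a random batch size, the normalized gradient can be estimated without bias at the optimal cost $\Theta(1+\tau+\sigma^2/\eta)$.

Our bounds count samples rather than arithmetic operations, and the constants in Theorem 3 are large. The lower bounds concern estimators built from fresh samples at one point. It remains open whether memory across iterations, as in momentum or error feedback, can achieve a comparable form of exactness under moment assumptions alone.

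## A Proof of Theorem 1

Let $S=\{s_1,\dots,s_n\}\subset B$ span $\mathbf R^d$, with $s_1=m_0$. For $p\in\mathbf R^n$, define
$$m(p)=\sum_ip_is_i,\qquad G(p)=\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\Phi(s_{i_1},\dots,s_{i_k}).$$
If $p$ is a probability vector close to $(1,0,\dots,0)$, the law $\sum_ip_i\delta_{s_i}$ belongs to $\mathcal P(\sigma,\tau)$. Indeed, its variance is close to zero and the inequality defining $B$ is strict. For such $p$, the hypothesis gives
$$G_b(p)\,m_c(p)=G_c(p)\,m_b(p)\qquad\text{for all coordinates }b,c .$$
Both sides are homogeneous polynomials of degree $k+1$. They agree on a cone with nonempty interior, so they agree identically.

Since $S$ spans $\mathbf R^d$, the linear forms $m_1(p)$ and $m_2(p)$ are not proportional, and hence are coprime. From $G_1m_2=G_2m_1$ we obtain $G_1=Am_1$, where $A$ is a homogeneous polynomial of degree $k-1$, possibly zero. The remaining identities then give $G=A\,m$.

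Write $A(p)=\sum p_{i_1}\cdots p_{i_{k-1}}a_S(s_{i_1},\dots,s_{i_{k-1}})$ with $a_S$ symmetric. A homogeneous polynomial has a unique symmetric array of coefficients. Comparing these arrays in $G=A\,m$ proves (1) on $S^k$.

Finally, suppose that $S\subset S'$. Setting the additional variables to zero shows that $a_{S'}$ restricts to $a_S$, because $G=A\,m$ determines $A$. Any two such sets lie in a third, so the functions $a_S$ define one function $a$ on $B^{k-1}$. ∎

## B Proofs of Theorem 2 and Corollary 1

**Lower bound.** Let $\Phi$ satisfy the hypothesis of Theorem 1, and let $0<s<\min\{\tau,1\}$. Put
$$m_0=\frac{e_1}{1-s},\qquad x=\frac{e_1+se_2}{1-s}.$$
Both $e_1$ and $x$ lie at distance $s\|m_0\|$ from $m_0$, so they belong to $B$. By (1),
$$\Phi(e_1,\dots,e_1)=a(e_1,\dots,e_1)\,e_1,\qquad\langle\Phi(x,e_1,\dots,e_1),e_2\rangle=\frac{a(e_1,\dots,e_1)\,s}{k(1-s)} .$$
The second tuple has positive probability under $(1-2t)\delta_{m_0}+t\delta_{e_1}+t\delta_x$, which is in the class for small $t>0$. Therefore
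$$M\ge\|\mathbb E_{\delta_{e_1}}\Phi\|\,\frac{s}{k(1-s)}. \tag{3}$$
If $\tau\ge1$, letting $s\to1$ shows that an aligned estimator has $M=\infty$. If $\tau<1$, letting $s\to\tau$ gives $\kappa\ge\tau/(k(1-\tau))$.

**Upper bound.** The estimator is scale invariant, so assume $\|m\|=1$. Put $z_i=g_i-\bar g_k$, $b=\|\bar g_k\|$ and $b_i=\|\bar g_{-i}\|$. Then
$$b,\,b_i\ge1-\tau,\qquad |b_i-b|\le\frac{\|z_i\|}{k-1},\qquad g_i=\bar g_{-i}+\frac k{k-1}z_i .$$
Since $\sum_iz_i=0$,
$$\Phi=\frac1k\sum_i\frac{\bar g_{-i}}{b_i}+\frac1{k-1}\sum_iz_i\Big(\frac1{b_i}-\frac1b\Big),\qquad\text{so}\qquad\|\Phi\|\le1+\frac{\sum_i\|z_i\|^2}{(k-1)^2(1-\tau)b}.$$
Moreover,
$$\frac1k\sum_i\|z_i\|^2=\frac1k\sum_i\|g_i-m\|^2-\|\bar g_k-m\|^2\le\tau^2-(1-b)^2\le2\tau^2b .$$
The last step holds because $(1-b)^2+2\tau^2b-\tau^2\ge(b-1+\tau^2)^2$. Writing $\omega=\tau^2/(k(1-\tau))$ and using $k\le2(k-1)$, we obtain $M\le1+8\omega$.

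By independence, $\mathbb E\Phi=m\,\mathbb E\|\bar g_{k-1}\|^{-1}$. Jensen's inequality gives
$$\lambda\ge\big(1+\tau^2/(k-1)\big)^{-1/2}\ge(1+\tau^2/k)^{-1}.$$
Since $\tau^2/k\le\min\{\omega,1/2\}$, we conclude that $\kappa\le(1+8\omega)(1+\tau^2/k)\le1+13\omega$. ∎

**Proof of Corollary 1.** Inequality (3) fails as $s\to1$, so $\Phi$ violates the hypothesis of Theorem 1. Hence some finitely supported $P$ in the class has $h=\mathbb E_P\Phi\notin\mathbf Rm$. The point $\hat w=-h/\|h\|$ differs from the minimizer $-m/\|m\|$.

For $\|w\|\le1$ we have $2\langle h,w-\hat w\rangle\ge\|h\|\|w-\hat w\|^2$. Projection is nonexpansive, so $r_t=\|w_t-\hat w\|^2$ satisfies
$$\mathbb E[r_{t+1}\mid w_0,\dots,w_t]\le r_t-\gamma_t\|h\|r_t+\gamma_t^2M^2 .$$
Thus $r_t+M^2\sum_{s\ge t}\gamma_s^2$ is a nonnegative supermartingale, and $r_t$ converges almost surely. Summing the inequality also gives $\sum_t\gamma_t\mathbb Er_t<\infty$. As $\sum_t\gamma_t=\infty$, the limit is zero. ∎

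## C Proof of Lemma 1

The definitions give, for every $g$ and $j$,
$$\sum_{i\in\mathbf Z}\|x_i(g)\|\le2K,\qquad\mathbf 1\{\|g\|>K2^j\}\le\frac{y_j(g)}K,\qquad\|X_j(g)\|^2\le2K\,y_j(g). \tag{4}$$

Let $i$ be active. By (4), $Q(\|g\|>K2^i)\le3/K$. For $j\ge i$,
$$x_j(Q)=2^{i-j}x_i(Q)+\int x_j(g)\,\mathbf 1\{\|g\|>K2^i\}\,dQ .$$
Hence $\sum_{j\ge i}\|x_j(Q)\|\le2\cdot3+2K\cdot3/K=12$. Each active scale contributes at least $1/4$ to this sum, so at most $48$ scales $j\ge i$ are active. Since $i$ was an arbitrary active scale, there are at most $48$ in total.

Under the support condition, an active scale $j$ satisfies
$$\|q\|\le2^j\|x_j(Q)\|+\frac{K\|q\|}6\cdot\frac3K\le3\cdot2^j+\frac{\|q\|}2 .$$
This gives $2^j\ge\|q\|/6$.

For the last claim, we show that $\psi(X_j(Q))=\chi(2^{-j}\|q\|)\,q/\|q\|$ for every $j$. If $2^j<\|q\|/6$, both sides vanish. Otherwise nothing is truncated, so $x_j(Q)=2^{-j}q$. If moreover $\chi(2^{-j}\|q\|)\ne0$, then $y_j(Q)\le4^{-j}\|q\|^2/4\le1$, and so $\rho(y_j(Q))=1$. Summing over $j$ gives $\Psi(Q)=q/\|q\|$. ∎

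## D Lemma 3 and Proof of Lemma 2

**Lemma 3.** *Let $n\ge8$, and let $Y_1,\dots,Y_n\in\mathbf R^{d+1}$ have pairwise distances at most $3K$. Suppose that $v=\frac1{n-1}\sum_i\|Y_i-\bar Y\|^2\le7K$. Then*
$$\|u(Y)-\psi(\bar Y)\|\le\frac{C_0v}{2n},\qquad\Big\|u(Y)-\frac1n\sum_iu(Y_{-i})\Big\|\le\frac{6C_0Kv}{n(n-1)(n-2)} .$$

*Proof.* The first bound follows from the definition of $u$. For the second, put $Z_i=Y_i-\bar Y$. Then $\|Z_i\|\le3K$ and $\bar Y_{-i}=\bar Y-Z_i/(n-1)$. Define
$$q_{ab}(z)=\tfrac12\nabla^2\psi(z)[Y_a-Y_b,Y_a-Y_b].$$
Writing $\operatorname{avg}$ for a uniform average, the pairwise formula for the sample covariance gives
$$V:=\frac1{n-1}\sum_i\nabla^2\psi(\bar Y)[Z_i,Z_i]=\operatorname*{avg}_{a<b}q_{ab}(\bar Y),\qquad v=\operatorname*{avg}_{a<b}\tfrac12\|Y_a-Y_b\|^2 .$$
Thus $u(Y)=\psi(\bar Y)-V/(2n)$. Applying the same formula to each $Y_{-i}$ yields
$$\frac1n\sum_iu(Y_{-i})=\operatorname*{avg}_i\psi(\bar Y_{-i})-\frac1{2(n-1)}\operatorname*{avg}_{a<b}\ \operatorname*{avg}_{i\notin\{a,b\}}q_{ab}(\bar Y_{-i}). \tag{5}$$

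For the first term of (5), Taylor's theorem and $\sum_iZ_i=0$ give
$$\operatorname*{avg}_i\psi(\bar Y_{-i})=\psi(\bar Y)+\frac V{2n(n-1)}+R_1,\qquad\|R_1\|\le\frac{C_0\sum_i\|Z_i\|^3}{6n(n-1)^3}\le\frac{C_0Kv}{2n(n-1)^2}.$$

For the second term, fix $a<b$ and observe that
$$\operatorname*{avg}_{i\notin\{a,b\}}(\bar Y_{-i}-\bar Y)=\frac{Z_a+Z_b}{(n-1)(n-2)},\qquad\operatorname*{avg}_{i\notin\{a,b\}}\|\bar Y_{-i}-\bar Y\|^2\le\frac v{(n-1)(n-2)} .$$
The first two derivatives of $q_{ab}$ are bounded by $\frac12C_0\|Y_a-Y_b\|^2$. By Taylor's theorem, the double average in (5) equals $V+R_2$, where
$$\|R_2\|\le\frac{C_0v\,(6K+v/2)}{(n-1)(n-2)} .$$

Since $\frac1{2n(n-1)}-\frac1{2(n-1)}=-\frac1{2n}$, the right side of (5) equals $u(Y)+R_1-\frac{R_2}{2(n-1)}$. Using $v\le7K$ and $\frac n{n-1}\le\frac87$, the error is at most
$$\frac{C_0v\,(K/2+3K+7K/4)}{(n-1)^2(n-2)}\le\frac{6C_0Kv}{n(n-1)(n-2)}.\qquad∎$$

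**Proof of Lemma 2.** For $n\ge n_0$, let $Q_n$ be the empirical measure of $g_1,\dots,g_n$. Let $v_{n,j}$ be the quantity $v$ of Lemma 3 for the points $X_j(g_1),\dots,X_j(g_n)$. These points have pairwise distances at most $3K$. Put
$$W_n=\sum_{j\text{ active for }Q_n}v_{n,j}.$$

*Bounds on every batch.* For an active scale, (4) gives $v_{n,j}\le\frac n{n-1}\,2K\,y_j(Q_n)\le7K$. Hence $W_n\le336K$ by Lemma 1.

An inactive scale contributes nothing to $U_n$. For $n>n_0$ it also contributes nothing to $J_n$, because deleting one sample moves the mean of the points by at most $3K/(n-1)\le1/4$. Summing Lemma 3 over the active scales gives
$$\|U_n-\Psi(Q_n)\|\le\frac{C_0W_n}{2n},\qquad\frac{\|J_n\|}{\pi_n}\le\frac{3C_0KW_n}{n_0(n_0-1)}\le\frac{C_0W_n}K . \tag{6}$$
Consequently,
$$\|\Gamma\|\le\|\Psi(Q_{n_0})-\Phi_0\|+\frac{C_0(W_{n_0}+W_\nu)}K . \tag{7}$$
Since $\|\Psi\|\le48$, this shows that $\|\Gamma\|\le49+672C_0$.

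*Typical batches.* Define the events
$$A_n=\Big\{\|\bar g_n\|\ge\frac{\|m\|}2\Big\},\qquad B_n=\Big\{\frac1n\sum_i\|g_i-m\|^2\le\frac{K\|m\|^2}{64}\Big\}.$$
The inequalities of Chebyshev and Markov give
$$\mathbb P(A_n^c)\le\frac{4\sigma^2}n\le\frac{\sigma^2}{3K},\qquad\mathbb P(B_n^c)\le\frac{64\sigma^2}K .$$
All samples satisfy $\|g_i\|\le(1+\tau)\|m\|\le K\|m\|/64$. So on $A_n$, the measure $Q_n$ meets the support condition of Lemma 1. On $A_n\cap B_n$ we also have
$$\frac1n\sum_i\|g_i\|^2\le\Big(2+\frac K{32}\Big)\|m\|^2\le\frac{K\|m\|^2}{16}\le\frac{K\|\bar g_n\|^2}4 .$$
Lemma 1 therefore gives
$$\Psi(Q_n)=\bar g_n/\|\bar g_n\|\qquad\text{on }A_n\cap B_n. \tag{8}$$

*The mean of $H$.* By the strong law of large numbers and $K>64\sigma^2$, almost surely $A_n\cap B_n$ holds for all large $n$. By (6) and (8), $U_n$ is uniformly bounded and converges almost surely to $m/\|m\|$.

The variable $J_\nu/\pi_\nu$ is bounded, $\nu$ is independent of the samples, and $\mathbb EJ_n=\mathbb EU_n-\mathbb EU_{n-1}$. Hence
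$$\mathbb EH=\mathbb EU_{n_0}+\sum_{n>n_0}\mathbb EJ_n=\lim_{n\to\infty}\mathbb EU_n=\frac m{\|m\|}.$$

*The mean of $\|\Gamma\|$.* On $A_n$, Lemma 1 shows that every active scale has $2^j\ge\|m\|/12$. All samples then lie in the ball $\{\|g\|\le K2^j\}$, on which $X_j$ is Lipschitz with constant $\sqrt5\,2^{-j}$. Writing $\hat s_n^2=\frac1{n-1}\sum_i\|g_i-\bar g_n\|^2$, we obtain
$$W_n\le5\hat s_n^2\sum_{j:\,2^j\ge\|m\|/12}4^{-j}\le\frac{960\,\hat s_n^2}{\|m\|^2}\qquad\text{on }A_n .$$
Since $\mathbb E\hat s_n^2\le\sigma^2\|m\|^2$, for every $n\ge n_0$ we have
$$\mathbb EW_n\le960\sigma^2+336K\,\mathbb P(A_n^c)\le1072\sigma^2 .$$
By independence, the same bound holds for $\mathbb EW_\nu$. By (8),
$$\mathbb E\|\Psi(Q_{n_0})-\Phi_0\|\le49\,\mathbb P(A_{n_0}^c\cup B_{n_0}^c)\le49\cdot65\,\sigma^2/K .$$
Substituting into (7) proves the lemma with $C_1=3185+2144C_0$. ∎

## E Proof of Theorem 3

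Lemma 2 and the choice of $K$ give $C_1p/\eta=\mathbb E\|\Gamma\|/\eta\le1/2$. The factory therefore applies with $C=C_1/\eta$ and $\theta=1/2$. The bound $\|\Phi\|\le1+\eta$ holds by construction.

Suppose first that $p>0$. For the first accepted trial, $\Gamma/\|\Gamma\|$ has mean $\mathbb E\Gamma/\mathbb E\|\Gamma\|$. Hence
$$\mathbb E\Phi=\mathbb E\Phi_0+\frac\eta{1+\eta}\cdot\frac{\mathbb E\|\Gamma\|}\eta\cdot(1+\eta)\frac{\mathbb E\Gamma}{\mathbb E\|\Gamma\|}=\mathbb EH=\frac m{\|m\|}.$$
If $p=0$, the coin never shows heads and $\mathbb E\Gamma=0$, so the same conclusion holds.

The correction is entered with probability at most $\eta$. Once entered, the factory uses at most $19C_1/\eta$ trials in expectation. The search for an accepted trial occurs with probability $C_1p/\eta$ and then takes $1/p$ trials in expectation. The overall expected number of trials is thus at most $20C_1$.

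Each trial uses $\mathbb E\nu=24K$ samples in expectation, and the decision to start a trial is independent of that trial. Wald's identity gives
$$\mathbb EN\le12K+480C_1K=\mathcal O(1+\tau+\sigma^2/\eta).\qquad∎$$

## F Proof of Theorem 4

Let $\bar N\ge1$ be the cost, and assume that it is finite. In both parts, $P_t$ is a family of laws with means $m_t$, and $Y=\langle\Phi,e_2\rangle$.

**The term in $\tau$.** Fix a finite $R\in(0,\tau]$, and let
$$P_t=(1-t)\delta_{e_1}+t\delta_{e_1+Re_2},\qquad m_t=e_1+tRe_2 .$$
The noise is at most $R$ and its variance is at most $tR^2$. So $P_t\in\mathcal P(\sigma,\tau)$ for small $t\ge0$. Alignment gives $\mathbb E_0Y=0$ and $\mathbb E_tY\ge\lambda tR/\|m_t\|$.

Run the estimator under $P_0$ and $P_t$ with the same seed. Under $P_0$, its sample size $N_0$ depends only on the seed. The two runs agree unless one of the first $N_0$ samples from $P_t$ differs from $e_1$, which has probability at most $t\bar N$. Hence
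$$\lambda tR/\|m_t\|\le2Mt\bar N .$$
Dividing by $t$ and letting $t\to0$ gives $\bar N\ge R/(2\kappa)$. Now let $R\to\tau$.

**The term in $\sigma$.** Fix $0<s<\sigma$. Let $P_t$ put mass $(1\pm t)/2$ on $e_1\pm se_2$, so that $m_t=e_1+tse_2$. This law is in the class for small $t\ge0$.

Alignment gives $\mathbb E_0Y=0$, $\mathbb E_tY\ge\lambda ts/\|m_t\|$, and $\mathbb E_t\langle\Phi,e_1\rangle\ge\lambda/\|m_t\|$. Since $Y^2\le M^2-\langle\Phi,e_1\rangle^2$, it follows that
$$\max\{\mathbb E_0Y^2,\mathbb E_tY^2\}\le M^2-\lambda^2/\|m_t\|^2 .$$

Let $\mathbb P_t$ be the joint law of the seed and the samples read before stopping. Wald's identity gives
$$\int\big(\sqrt{d\mathbb P_t}-\sqrt{d\mathbb P_0}\big)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_t)=-\tfrac12\log(1-t^2)\,\mathbb E_0N .$$
Write $d\mathbb P_t-d\mathbb P_0=(\sqrt{d\mathbb P_t}-\sqrt{d\mathbb P_0})(\sqrt{d\mathbb P_t}+\sqrt{d\mathbb P_0})$. By the Cauchy–Schwarz inequality,
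$$\frac{\lambda^2t^2s^2}{\|m_t\|^2}\le(\mathbb E_tY-\mathbb E_0Y)^2\le-2\log(1-t^2)\,\bar N\Big(M^2-\frac{\lambda^2}{\|m_t\|^2}\Big).$$
Divide by $\lambda^2t^2$, let $t\to0$, and then let $s\to\sigma$. This gives $\sigma^2\le2(\kappa^2-1)\bar N$.

The last statement of the theorem follows from $\kappa\le2$ and $\kappa^2-1\le3\eta$. ∎

## G Proof of Theorem 5

Write $G_t=\|\nabla F(w_t)\|$.

**(a)** Let $h=\sqrt{\epsilon^2+\delta^2}$. For $G\ge\epsilon$,
$$\frac G{\sqrt{G^2+\delta^2}}\ge\frac\epsilon h,\qquad\ell(G)\le\frac{G\,\ell(\epsilon)}\epsilon .$$
On $\{t<T_\epsilon\}$, the descent inequality and (2) therefore give
$$\mathbb E[F(w_{t+1})-F(w_t)\mid w_0,\dots,w_t]\le-\gamma G_t\Big(\frac\epsilon h-\frac{2\gamma\ell(\epsilon)}\epsilon\Big)=-\frac{\gamma G_t\epsilon}{2h}\le-\frac{\epsilon^4}{8h^2\ell(\epsilon)} .$$
Sum over $t<\min\{T_\epsilon,n\}$ and take expectations. Since $F\ge F(w_0)-\Delta$, we get $\mathbb E\min\{T_\epsilon,n\}\le8\Delta h^2\ell(\epsilon)/\epsilon^4$. Now let $n\to\infty$.

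**(b)** Projection is nonexpansive and $\|\Phi_t\|\le2$, so
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\gamma\langle\Phi_t,w_t-w^*\rangle+4\gamma^2 .$$
Summing gives
$$\sum_{t<T}\langle\Phi_t,w_t-w^*\rangle\le\frac{D^2}{2\gamma}+2\gamma T=2D\sqrt T .$$
Each summand lies in $[-2D,2D]$. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$ the sum of their conditional means is at most $2D\sqrt T+D\sqrt{8T\log(1/\zeta)}=rT$. By (2), some $t<T$ then satisfies
$$\langle\nabla F(w_t),w_t-w^*\rangle\le r\sqrt{G_t^2+\delta^2}\le r(G_t+\delta).$$
We finish as in Nesterov's classical analysis of normalized subgradient steps. Take $z=r\nabla F(w_t)/G_t$, or $z=0$ if $G_t=0$. Convexity gives
$$F(w_t)\le F(w^*+z)+\langle\nabla F(w_t),w_t-w^*-z\rangle\le F(w^*+z)+\delta r.\qquad∎$$
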